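# Optimal High-Probability Regret for Contextual Bandits with Linear Payoff Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the price of confidence in the contextual bandit problem with linear payoffs and obliviously chosen features. With horizon $T$, $K$ actions and dimension $d$, we give a polynomial-time algorithm whose regret, with probability $1-\delta$, is

$$O\left(\sqrt{Td\min\{d,\ln K\}\ln T}+\sqrt{T\min\{d,K\}\ln(1/\delta)}\right).$$

For $d\ge3$, $T\ge d^3$ and $\delta\le1/8$, this bound, capped at $T$, is optimal up to an absolute constant. The same family of algorithms attains the optimal trade-off between typical regret and tail regret. The method also extends to a weight vector that drifts by a total distance $V$. There we show that the minimax regret for long horizons is $\sqrt{Td}+(d\min\{d,K\})^{1/6}V^{1/3}T^{2/3}$, up to logarithmic factors.

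## 1 INTRODUCTION

A contextual bandit learner repeatedly chooses among $K$ actions, each described by a feature vector, and sees only the reward of the action it takes. When expected rewards are linear in $d$ features, Chu et al. [2011] showed that SupLinUCB has regret $O\big(\sqrt{Td\ln^3(KT\ln(T)/\delta)}\big)$ over $T$ rounds, with probability $1-\delta$.

In that bound and its later refinements, $\ln(1/\delta)$ multiplies the dimension. This is costly when $\delta$ is very small, as happens when a guarantee must hold for many feature sequences at once. We ask whether the product is necessary.

It is not. Write

$$k=\min\{d,K\},\qquad \kappa=\min\{d,\ln(2K)\},\qquad L=\ln(1+T/d).$$

We give an algorithm, SupLinDF, with one parameter $\rho$. For every $\delta$, with probability $1-\delta$ its regret is

$$O\left(\rho T+\frac{\kappa dL+k\ln(2/\delta)}{\rho}\right)$$

(Theorem 1). Tuning $\rho$ gives the bound in the abstract. In particular, regret $\tilde O(\sqrt{Td})$ is attainable with failure probability $e^{-d/k}$. Here and below, $\tilde O$ hides logarithms of $K$ and $T$, but never of $1/\delta$.

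We then show that, for $T\ge d^3$, every algorithm is matched up to a constant by SupLinDF with a suitable $\rho$, at all confidence levels at once (Theorem 2 and Corollary 1). Finally, we allow the weight vector to change over time, and determine how the cost of this drift depends on $d$ and $K$ (Theorem 3).

## 2 PREVIOUS WORK

Earlier high-probability bounds are of two kinds. The first kind uses the layered sampling of Auer [2002] and Chu et al. [2011]. Later analyses of this kind [Valko et al., 2013, Takemura et al., 2021] give $\tilde O\big(\sqrt{Td\ln(1/\delta)}\big)$. For expected regret, Li et al. [2019] identified the rate $\sqrt{Td\ln K\ln T}$ up to iterated logarithms, when $K\le2^{d/2}$ and $T$ is large. Our first term is that rate, without the iterated logarithms. Our main concern is the second term.

The second kind allows adaptively chosen features. OFUL [Abbasi-Yadkori et al., 2011] has regret $\tilde O\big(\sqrt{Td(d+\ln(1/\delta))}\big)$, and SquareCB [Foster and Rakhlin, 2020] has regret $\tilde O\big(\sqrt{TK(d+\ln(1/\delta))}\big)$. No analysis of this kind can give our bound, since Jin [2026] proved that adaptive features force expected regret $\Omega(K^{1/4}\sqrt{Td})$ when $K\le d$ and $T\ge d^2$.

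For a comparison, take $K=\ln(1/\delta)=\sqrt d$. The best of the high-probability bounds above is $\tilde O(d^{3/4}\sqrt T)$, while ours is $\tilde O(\sqrt{Td})$.

For bandits without features, the tension between typical and tail regret is known [Gerchinovitz and Lattimore, 2016, Lattimore and Szepesvári, 2020, Chapter 17, Simchi-Levi et al., 2023]. Our Theorem 2 adapts that change-of-measure argument and the construction of Li et al. [2019]. What is new is that the resulting bound can be attained.

Bandits with a drift budget were studied by Besbes et al. [2014] and, with linear payoffs, by Cheung et al. [2019]. For $K$ actions with changing features, Hu et al. [2026] restart SupLinUCB to obtain $\tilde O(\sqrt{Td}+\sqrt d\,V^{1/3}T^{2/3})$. They leave the optimal dependence on $d$ and $K$ open. We replace the coefficient $\sqrt d$ by $(dk)^{1/6}$, which lies between $d^{1/6}$ and $d^{1/3}$, and prove a matching lower bound.

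Our algorithm borrows several ideas.

- Disjoint samples for successive estimators come from Auer [2002].
- Sampling inversely to estimated gaps is due to Abe and Long [1999]. Zhu et al. [2022] rescale features by such gaps.
- Lemma 5 is modeled on the induction over epochs in Agarwal et al. [2014] and Simchi-Levi and Xu [2022]. We run the induction within a single round.
- Directional forgetting and bounds on the information matrix are devices from system identification [Kulhavý, 1987, Cao and Schwartz, 2000, Lai and Bernstein, 2024]. Lemma 1 is an energy inequality of the type used in $H^\infty$ filtering [Hassibi et al., 1996].

## 3 PROBLEM SETTING

We use the model of Chu et al. [2011], with $K\ge2$. An *instance* is fixed before play. It consists of features $x_{t,a}\in\mathbb R^d$ with $\|x_{t,a}\|\le1$, an unknown vector $\theta^*$ with $\|\theta^*\|\le1$, and the laws of the rewards $r_{t,a}\in[0,1]$. Reward vectors of different rounds are independent, and

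$$\mu_{t,a}:=\mathbf E[r_{t,a}]=x_{t,a}^\top\theta^*.$$

In round $t$ the learner sees the $K$ feature vectors, plays $a_t$, and observes $r_{t,a_t}$. The *gap* of an action and the regret are

$$\Delta_{t,a}=\max_b\mu_{t,b}-\mu_{t,a},\qquad R_T=\sum_{t=1}^T\Delta_{t,a_t}.$$

Chu et al. measure regret with realized rewards. By Azuma's inequality, their quantity exceeds $R_T$ by at most $\sqrt{2T\ln(1/\delta)}$ with probability $1-\delta$. Theorem 1 absorbs this term, so it holds under either definition.

For an algorithm $\mathcal A$, let $Q_{\mathcal A}(\delta)$ be the least $y$ such that $\Pr(R_T>y)\le\delta$ on every instance. We write $\|x\|_A^2=x^\top Ax$, and $\mathcal F_t$ for the history through round $t$. Ties go to the lowest index. Constants in $O$, $\Omega$ and $\Theta$ are absolute. Note that $1\le\kappa\le k$.

## 4 LINDF

Noise that occurs with probability $\delta$ can move a ridge regression estimate by about $\sqrt{\ln(1/\delta)}$ standard deviations. The error can then mislead the learner for a long time. SupLinUCB guards against this by collecting more data in all $d$ directions.

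BaseLinDF (Algorithm 1, where DF stands for directional forgetting) instead limits how long an error survives. After each prediction, it discounts its information in the directions spanned by the current features. There are at most $k$ such directions, so the cost of replacing the lost information is proportional to $k$.

---

**Algorithm 1** BaseLinDF: Least Squares with Directional Forgetting

Input: a rate $\beta\in(0,1]$. Set $A_1=I_d$ and $\theta_1=0$. In round $t$:

1. Receive the features and weights $g_{t,a}\in[\beta,2]$.
2. Output $\hat r_{t,a}$, the value $x_{t,a}^\top\theta_t$ clipped to $[0,1]$. Set $w_{t,a}=\|x_{t,a}\|_{A_t^{-1}}$.
3. Propose the action $b_t=\arg\max_a w_{t,a}^2/g_{t,a}$.
4. Set $\tau_t=\min\{1,w_{t,b_t}^2/g_{t,b_t}\}$ and $\epsilon_t=\beta\tau_t/(16k)$.
5. Let $\Pi_t$ be the orthogonal projection onto the span of the vectors $A_t^{-1/2}x_{t,a}$. Set $A_t'=A_t^{1/2}(I_d-\epsilon_t\Pi_t)A_t^{1/2}$.
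6. If the proposal is accepted, observe $r_{t,b_t}$ and, with $x=x_{t,b_t}$, set
$$A_{t+1}=A_t'+xx^\top,\qquad\theta_{t+1}=\theta_t+A_{t+1}^{-1}x\,(r_{t,b_t}-x^\top\theta_t).$$
Otherwise set $A_{t+1}=A_t'$ and $\theta_{t+1}=\theta_t$.

---

SupLinDF (Algorithm 2) runs a chain of copies of BaseLinDF. The gaps estimated by one copy become the weights of the next. No action is ever eliminated, so a later copy can correct an earlier one. This is why our bound has no factor for the number of copies.

---

**Algorithm 2** SupLinDF

Input: an integer $S\ge1$. Set $\rho=2^{-S}$ and, for $s=1,\dots,S+1$,
$$\rho_s=2^{1-s},\qquad c_s=4^{s-S-1},\qquad\beta_s=c_s\rho_s=2^{s-S-1}\rho.$$
For each $s\in[S]$, start a copy of BaseLinDF with rate $\beta_s$. In round $t$:

1. Set $g^1_{t,a}=1$ for all $a$.
2. For $s=1,\dots,S$, give copy $s$ the weights $g^s_{t,a}$, obtain $\hat r^s_{t,a}$ and $b_t^s$, and set
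$$g^{s+1}_{t,a}=\rho_{s+1}+\max_b\hat r^s_{t,b}-\hat r^s_{t,a}.$$
3. Independently draw $U_t$ uniformly from $[0,1]$ and an owner $o_t\in\{0,\dots,S\}$, where $\Pr(o_t=s)=c_s$ for $s\in[S]$.
4. If $o_t=s\ge1$ and $U_t\le\rho_s/g^s_{t,b_t^s}$, play $b_t^s$ and accept the proposal of copy $s$ only. Otherwise play $\arg\max_a\hat r^S_{t,a}$ and accept no proposal.

---

Each round takes $O(S(Kd^2+d^3))$ arithmetic operations.

## 5 REGRET ANALYSIS

We do not ask for confidence intervals that are valid in every round. We bound the *total* prediction error of each copy. The energy inequality below controls this total through a convex, Lipschitz function of the rewards, so a single concentration inequality suffices.

### 5.1 Analysis for BaseLinDF

Let $I_t$ indicate that the proposal in round $t$ is accepted. We assume two conditions, which Lemma 4 will verify.

**(A)** The weights in round $t$ are $\mathcal F_{t-1}$-measurable, and $\Pr(I_t=1\mid\mathcal F_{t-1})=\beta/g_{t,b_t}$.

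**(B)** There is a $\sigma$-field $\mathcal G$ for which all weights and all $I_t$ are measurable. Given $\mathcal G$, the rewards $r_{t,b_t}$ with $I_t=1$ are independent with means $\mu_{t,b_t}$.

The weights and indicators determine $A_t$, $b_t$ and $\epsilon_t$, since these are computed without using rewards. Also $\epsilon_t\le1/16$, so $0\prec A_t'\preceq A_t$.

For $z\in\mathbb R^d$ and $\eta\in\mathbb R^T$, define

$$e_1=z,\qquad e_{t+1}=A_{t+1}^{-1}\left(A_t'e_t+I_t\eta_tx_{t,b_t}\right).\tag{1}$$

When $z=-\theta^*$ and $\eta_t=I_t(r_{t,b_t}-\mu_{t,b_t})$, step 6 gives $e_t=\theta_t-\theta^*$. With the convention $0/0=0$, put

$$Y_t=\max_a\frac{|x_{t,a}^\top e_t|}{w_{t,a}},\qquad F(z,\eta)=\Big(\sum_{t=1}^T\epsilon_tY_t^2\Big)^{1/2},\qquad H=\sum_{t=1}^T\epsilon_t.$$

Since (1) is linear in $(z,\eta)$, the function $F$ is a seminorm.

**Lemma 1.** *For all $z$, $\eta$ and $t$,*
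$$\|e_{t+1}\|_{A_{t+1}}^2+\epsilon_tY_t^2\le\|e_t\|_{A_t}^2+I_t\eta_t^2.$$
*Consequently, both $\|e_t\|_{A_t}^2$ and $F(z,\eta)^2$ are at most $\|z\|^2+\|\eta\|^2$.*

*Proof.* We have $x_{t,a}^\top e_t=(A_t^{-1/2}x_{t,a})^\top\Pi_tA_t^{1/2}e_t$, so $Y_t\le\|\Pi_tA_t^{1/2}e_t\|$. Therefore

$$\|e_t\|_{A_t'}^2=\|e_t\|_{A_t}^2-\epsilon_t\|\Pi_tA_t^{1/2}e_t\|^2\le\|e_t\|_{A_t}^2-\epsilon_tY_t^2.$$

This proves the first claim when $I_t=0$.

When $I_t=1$, consider the nonnegative quadratic $f(v)=\|v-e_t\|_{A_t'}^2+(x_{t,b_t}^\top v-\eta_t)^2$. Its Hessian is $2A_{t+1}$ and its minimizer is $e_{t+1}$. Hence

$$\|e_{t+1}\|_{A_{t+1}}^2=f(0)-f(e_{t+1})\le\|e_t\|_{A_t'}^2+\eta_t^2.$$

The two displays give the first claim. Summing it over rounds gives the second. □

**Lemma 2.** *Under (A), for every $\ell>0$, with probability at least $1-e^{-\ell}$ we have $kH\le(dL+\ell)/2$.*

*Proof.* Let $X_t=I_t\tau_tg_{t,b_t}/2\in[0,1]$. By (A),

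$$\mathbf E[X_t\mid\mathcal F_{t-1}]=\beta\tau_t/2=8k\epsilon_t.$$

Since $\Pi_t$ has rank at most $k$, step 5 lowers the log-determinant by at most $-k\ln(1-\epsilon_t)\le2k\epsilon_t$. Step 6 raises it by at least

$$I_t\ln(1+w_{t,b_t}^2)\ge I_t\ln(1+\tau_tg_{t,b_t})\ge X_t,$$

where we used $A_t'\preceq A_t$ and $\ln(1+y)\ge y/2$ on $[0,2]$. The trace of $A_{T+1}$ is at most $d+T$, so $\ln\det A_{T+1}\le dL$. Thus

$$\sum_tX_t\le dL+2kH.\tag{2}$$

By Lemma 8, with probability at least $1-e^{-\ell}$,

$$8kH\le2\sum_tX_t+2\ell\le2dL+4kH+2\ell.\qquad\square$$

We measure the prediction error in round $t$ by

$$Z_t=\min\Big\{1,\ \max_a\frac{(\hat r_{t,a}-\mu_{t,a})^2}{g_{t,a}}\Big\}.$$

**Lemma 3.** *Under (A) and (B), for every $\ell\ge1$, with probability at least $1-2e^{-\ell}$,*
$$\beta\sum_{t=1}^TZ_t\le32\kappa dL+176k\ell.$$

*Proof.* Let $\eta$ be the actual noise, and first take $z=-\theta^*$. If $\tau_t=1$, then $Z_t\le\tau_t$. Otherwise $w_{t,a}^2/g_{t,a}\le\tau_t$ for all $a$. Clipping cannot increase an error, so in that case $Z_t\le\tau_tY_t^2$. Hence

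$$\beta\sum_tZ_t\le16k\left(H+F(-\theta^*,\eta)^2\right).\tag{3}$$

By the triangle inequality and Lemma 1, $F(-\theta^*,\eta)\le1+F(0,\eta)$.

Now take $z=0$ and condition on $\mathcal G$. The $\eta_t$ are independent and centered, and each lies in an interval of length one. By Lemma 1, $A_t^{1/2}e_t=M_t\eta$ for a fixed $d\times T$ matrix $M_t$ of operator norm at most one. This gives two bounds on $Y_t$.

First, $Y_t\le\|M_t\eta\|$, so $\mathbf E[Y_t^2\mid\mathcal G]\le\operatorname{tr}(M_tM_t^\top)\le d$.

Second, each $x_{t,a}^\top e_t/w_{t,a}$ is the inner product of $\eta$ with a fixed vector of norm at most one. Hoeffding's inequality gives $\Pr(Y_t^2>y\mid\mathcal G)\le2Ke^{-2y}$. Integrating,

$$\mathbf E[Y_t^2\mid\mathcal G]\le\tfrac12(\ln(2K)+1)\le\ln(2K).$$

Together, these bounds show that

$$\mathbf E[F(0,\eta)^2\mid\mathcal G]\le\kappa H.\tag{4}$$

The map $\eta\mapsto F(0,\eta)$ is a seminorm bounded by $\|\eta\|$, so it is convex and 1-Lipschitz. By (4) and Lemma 9, with probability at least $1-e^{-\ell}$,

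$$F(0,\eta)\le\sqrt{\kappa H}+\sqrt{2\ell}.$$

On this event $F(-\theta^*,\eta)^2\le3(1+\kappa H+2\ell)$. If the event of Lemma 2 also holds, then (3) is at most

$$64\kappa kH+48k+96k\ell\le32\kappa(dL+\ell)+144k\ell.$$

The lemma follows because $\kappa\le k$. □

### 5.2 Analysis for SupLinDF

A superscript $s$ marks the quantities of copy $s$. We first check that Lemma 3 applies to each copy.

**Lemma 4.** *Every copy in SupLinDF satisfies (A) and (B).*

*Proof.* All weights and proposals in round $t$ are computed before $o_t$ and $U_t$ are drawn. The proposal of copy $s$ is accepted with probability $c_s\rho_s/g^s_{t,b_t^s}$. This proves (A).

Let $\mathcal G_s$ be generated by all pairs $(o_t,U_t)$ and by the reward vectors of the rounds with $1\le o_t<s$. We show by induction on $s$ that the weights of copy $s$ are $\mathcal G_s$-measurable. For $s=1$ they are constant.

Suppose the claim holds for $s$. Induction on $t$ shows that $A_t^s$, $b_t^s$ and $I_t^s$ are $\mathcal G_s$-measurable. Copy $s$ sees rewards only when $o_t=s$, so its predictions are $\mathcal G_{s+1}$-measurable. Hence so are the weights of copy $s+1$.

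Finally, the pairs $(o_t,U_t)$ are independent of the reward vectors, and the latter are independent across rounds. Given $\mathcal G_s$, the reward vectors of the rounds with $o_t=s$ are therefore independent with their original laws. This proves (B). □

For the next two lemmas, fix a round and drop $t$ from the notation. Define the discrepancy between weights and true gaps by

$$D_s=\max_a\max\{\Delta_a-2g_a^s,\ g_a^s-2\Delta_a\}.$$

Taking $a$ optimal shows that $D_s\ge0$. Also $D_s\le2$ and $D_1=\rho_1=1$.

**Lemma 5.** *For $s\in[S]$, we have $D_{s+1}\le\rho_{s+1}+D_s/8+32Z^s$.*

*Proof.* The claim is immediate if $Z^s=1$. Otherwise put $h=D_s/32+8Z^s$. For every $a$,

$$|\hat r_a^s-\mu_a|\le\sqrt{Z^sg_a^s}\le g_a^s/32+8Z^s\le\Delta_a/16+h.$$

Every prediction is therefore at most $\max_b\mu_b+h$, and the prediction for an optimal action is at least $\max_b\mu_b-h$. So $|\max_b\hat r_b^s-\max_b\mu_b|\le h$, and

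$$|g_a^{s+1}-\rho_{s+1}-\Delta_a|\le\Delta_a/16+2h.$$

It follows that $g_a^{s+1}-2\Delta_a\le\rho_{s+1}+2h$ and $\Delta_a-2g_a^{s+1}\le4h$. Hence $D_{s+1}\le\rho_{s+1}+4h$. □

**Lemma 6.** *In every round,*
$$\mathbf E[\Delta_{t,a_t}\mid\mathcal F_{t-1}]\le8\rho+256\sum_{s=1}^Sc_sZ_t^s.$$

*Proof.* The proposal $b$ of copy $s$ has gap at most $2g_b^s+D_s$, and is accepted with probability $\beta_s/g_b^s\le c_s$. It contributes at most $2\beta_s+c_sD_s$ to the expectation.

The greedy action $a$ has $g_a^{S+1}=\rho=\beta_{S+1}$, and $c_{S+1}=1$. So it contributes at most $2\beta_{S+1}+c_{S+1}D_{S+1}$.

Let $\Phi=\sum_{s=1}^{S+1}c_sD_s$. Since $\sum_{s=1}^{S+1}\beta_s\le2\rho$, the expectation is at most $4\rho+\Phi$. Multiply Lemma 5 by $c_{s+1}=4c_s$, sum over $s$, and add $c_1D_1=\beta_1$. This gives

$$\Phi\le2\rho+\Phi/2+128\sum_{s=1}^Sc_sZ^s.$$

Solving for $\Phi$ proves the lemma. □

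**Theorem 1.** *Run SupLinDF with any $S\ge1$, and let $\rho=2^{-S}$. On every instance and for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R_T=O\left(\rho T+\frac B\rho\right),\qquad\text{where }B=\kappa dL+k\ln(2/\delta).$$

*In particular, the choice $S=\max\{1,\lceil\frac12\log_2(T/B)\rceil\}$ gives*

$$R_T=O\left(\sqrt{Td\min\{d,\ln K\}\ln(1+T/d)}+\sqrt{T\min\{d,K\}\ln(2/\delta)}\right).$$

*Proof.* Let $\ell=\ln(1/\delta)$. Apply Lemma 3 to copy $s$ with $\ell_s=\ell+3+S-s$. The total failure probability is $\sum_s2e^{-\ell_s}<\delta/2$. Since $c_s/\beta_s=2^{s-1}$, outside these failures we have

$$\sum_{s=1}^Sc_s\sum_tZ_t^s\le\sum_{s=1}^S2^{s-1}(32\kappa dL+176k\ell_s)\le\frac{32\kappa dL+176k(\ell+4)}\rho.$$

By Lemma 8, with probability at least $1-\delta/2$,

$$R_T\le2\sum_t\mathbf E[\Delta_{t,a_t}\mid\mathcal F_{t-1}]+\ln(2/\delta).$$

Lemma 6 now gives the first claim.

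For the second claim, if $T>B$ then $\rho$ is within a factor of two of $\sqrt{B/T}$. If $T\le B$, then $R_T\le T\le\sqrt{TB}$. □

Small values of $\delta$ also buy tolerance to adaptivity. Suppose rewards are Bernoulli and the features react to past actions and rewards, but the feature sequence always belongs to a fixed family of $N$ sequences. Run the algorithm on all $N$ sequences with the same internal randomness, generating rewards from the same uniform variables. The adaptive run coincides with one of these runs, so Theorem 1 holds for it with $\delta/N$ in place of $\delta$. Thus $\kappa dL/k$ bits of adaptivity cost only a constant factor.

## 6 A MATCHING LOWER BOUND

We now show that no algorithm improves on the first bound of Theorem 1 by more than a constant when the horizon is long.

**Theorem 2.** *Let $d\ge3$ and $T\ge d^2$. For any algorithm $\mathcal A$, possibly randomized, put $Q_0=Q_{\mathcal A}(1/8)$. Then*

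1. $Q_0=\Omega\big(\sqrt{\kappa dT\ln(eT/d^2)}\big)$, *and*
2. $Q_{\mathcal A}(\delta)=\Omega\big(\min\{T,\ Q_0+kT\ln(1/\delta)/Q_0\}\big)$ *for every $\delta\le1/8$.*

All rewards in the proof are Bernoulli. We use the chain rule, data processing, Pinsker's inequality, and the standard bounds on Bernoulli relative entropy

$$p\ln\frac1{p'}-\ln2\le\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}.\tag{5}$$

Let $u_0,\dots,u_{d-1}$ be the standard basis. If a construction has fewer than $K$ actions, we add copies of its first action. If it has fewer than $T$ rounds, we add rounds with zero features and rewards.

*Proof of part 1.* Following Li et al. [2019], we reveal the digits of $\theta^*$ one stage at a time. Set

$$m=\min\{d-1,\lfloor\log_2K\rfloor\},\qquad G=\Big\lfloor\frac{d-1}m\Big\rfloor,\qquad J=1+\Big\lfloor\log_{18}\frac T{d^2}\Big\rfloor.$$

Then $m\ge\kappa/3$, $mG\ge d/3$, and $J9^J\le9T/d^2$. In particular $GJ\le T$. Let

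$$n=\Big\lfloor\frac T{GJ}\Big\rfloor\ge\frac T{2GJ},\qquad\gamma=\frac1{32\sqrt n},\qquad z_j=3^j\gamma\sqrt d.$$

These choices give $z_J^2m\le18/1024$. Hence $z_J\sqrt m\le1/4$ and $m\gamma\le1/12$.

For independent uniform signs $\sigma_{i,j}$, set $\theta_0^*=1/2$ and

$$\theta_i^*=d^{-1/2}\sum_{j=1}^J\sigma_{i,j}3^{-j}\qquad(1\le i\le d-1).$$

Then $\|\theta^*\|\le1$. Write $\theta_i^{<j}$ for the same expression with the sum restricted to indices below $j$.

Choose $G$ disjoint groups of $m$ coordinates from $\{1,\dots,d-1\}$. There are $J$ stages, and each stage has one block of $n$ rounds per group. In the block of stage $j$ and group $\Gamma$, the actions are the vectors $v\in\{-1,1\}^\Gamma$, with features

$$x_v=\tfrac12u_0+z_j\sum_{i\in\Gamma}v_i\left(u_i-2\theta_i^{<j}u_0\right).$$

We have $\|x_v\|\le\frac12+2z_j\sqrt m\le1$, and

$$x_v^\top\theta^*=\tfrac14+\gamma\sum_{i\in\Gamma}v_i\phi_{i,j},\qquad\phi_{i,j}=\sum_{j'=j}^J\sigma_{i,j'}3^{j-j'}.$$

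Since $\sigma_{i,j}\phi_{i,j}\in[1/2,3/2]$, all means lie in $[1/8,3/8]$. Each coordinate with $v_i\ne\sigma_{i,j}$ adds at least $\gamma$ to the gap.

Flipping $\sigma_{i,j}$ changes no feature through stage $j$. In a stage $j'\le j$, it changes means only in the block whose group contains $i$, and there by $2\gamma3^{j'-j}$. By (5), the relative entropy between the two histories through stage $j$ is at most

$$\tfrac{64}7\cdot4n\gamma^2\cdot\tfrac98<\tfrac18.$$

Their total variation distance is thus at most $1/4$. So in each round of the relevant block of stage $j$, the learner chooses $v_i\ne\sigma_{i,j}$ with probability at least $3/8$.

Let $W$ be the fraction of the $mGJn$ sign choices that are wrong. Since $\mathbf EW\ge3/8$, we have $\Pr(W\ge1/8)\ge1/4$. The same inequality holds for some fixed $\sigma$. Therefore

$$Q_0\ge\frac{\gamma mGJn}8\ge\frac1{256}\sqrt{\frac{m\cdot mG\cdot JT}2}=\Omega\big(\sqrt{\kappa dT\ln(eT/d^2)}\big).\qquad\square$$

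*Proof of part 2.* Let $q=\min\{K,d-1\}$, so that $q-1\ge k/3$. Put

$$\ell=\ln(1/\delta)\ge3\ln2,\qquad\gamma=\min\Big\{\frac18,\frac{(q-1)\ell}{600Q_0}\Big\}.$$

Since $Q_{\mathcal A}(\delta)\ge Q_0$, it suffices to show $Q_{\mathcal A}(\delta)\ge\gamma T/2$. For the same reason we may assume $Q_0\le\gamma T/2$.

Use the features $(u_0+u_a)/2$, $a\in[q]$, in every round. Under $P_0$, let $\theta^*=u_0/2+2\gamma u_1$. Action 1 then has mean $1/4+\gamma$, and the others have mean $1/4$. Under $P_b$, for $2\le b\le q$, add $4\gamma u_b$ to $\theta^*$. This raises the mean of $b$ to $1/4+2\gamma$. All these vectors have norm at most one.

Let $n_b$ count the plays of $b$, and set

$$N=\Big\lfloor\min\Big\{\frac T2,\frac{2Q_0}{\gamma(q-1)}\Big\}\Big\rfloor.$$

With $P_0$-probability at least $7/8$, we have $\sum_{b=2}^qn_b\le Q_0/\gamma\le T/2$. On that event, at least half of these $q-1$ actions satisfy $n_b\le N$. Hence some $b$ has $P_0(n_b\le N)\ge7/16$.

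The event $\{n_b\le N\}$ is determined by the learner's randomness, the rewards of the other actions, and the first $N$ rewards drawn from $b$. Also $N\gamma^2\le\ell/300$. Data processing and (5) give

$$\frac7{16}\ln\frac1{P_b(n_b\le N)}\le\ln2+\frac{64}3N\gamma^2\le\Big(\frac13+\frac{64}{900}\Big)\ell<\frac7{16}\ell.$$

So $P_b(n_b\le N)>\delta$. On this event the regret under $P_b$ is at least $\gamma T/2$. □

**Corollary 1.** *Let $d\ge3$ and $T\ge d^3$. For all $K\ge2$ and $\delta\le1/8$,*

$$\inf_{\mathcal A}Q_{\mathcal A}(\delta)=\Theta\left(\min\left\{T,\ \sqrt{\kappa dT\ln T}+\sqrt{kT\ln(1/\delta)}\right\}\right).$$

*Moreover, for every algorithm $\mathcal A$ there is a single $S$ for which SupLinDF satisfies $Q(\delta)=O(Q_{\mathcal A}(\delta))$ for all $\delta\le1/8$.*

*Proof.* In this range, both $L$ and $\ln(eT/d^2)$ are $\Theta(\ln T)$. The first claim follows from Theorems 1 and 2, the bound $R_T\le T$, and the inequality $Q_0+y/Q_0\ge\max\{Q_0,2\sqrt y\}$.

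For the second claim, choose $S$ so that $Q_0/(4T)<\rho\le Q_0/(2T)$. Part 1 of Theorem 2 gives $\kappa dL/\rho=O(Q_0)$. The bound of Theorem 1 is then $O(Q_0+kT\ln(1/\delta)/Q_0)$. Together with $R_T\le T$, this matches part 2. □

## 7 DRIFTING PAYOFF FUNCTIONS

Now let $\mu_{t,a}=x_{t,a}^\top\theta_t^*$. The vectors $\theta_t^*$ are fixed in advance, have norm at most one, and satisfy $\sum_{t<T}\|\theta_{t+1}^*-\theta_t^*\|\le V$ for a known $V\in(0,2T]$. Regret is still measured against the best action of each round.

We add a *cap* $\lambda>0$ to BaseLinDF. The capped algorithm starts from $A_1=\min\{1,\lambda\}I_d$. After step 6, it lowers to $\lambda$ every eigenvalue of $A_{t+1}$ that exceeds $\lambda$. We also let it run on a nonempty subset of the actions in each round, where the subsets satisfy the same measurability conditions as the weights. Maxima and spans over $a$ then refer to that subset.

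**Lemma 7.** *Run capped BaseLinDF under (A) and (B) for at most $n\le T$ rounds. Let all weights equal $g\le1$, and let $\beta=cg$ and $\lambda=cn/d$, where $0<c\le1$. If the total drift in these rounds is $v$, then*

$$\mathbf E\sum_tZ_t=O\left(\frac{\kappa d(1+L)}\beta+\frac{knv^2}{dg}\right).$$

*Proof.* Since $A_t'\preceq\lambda I_d$, an accepted proposal creates at most one eigenvalue above $\lambda$, and that eigenvalue is at most $\lambda+1$. Capping therefore lowers the log-determinant by at most $I_t/\lambda$.

The net increase of the log-determinant is still at most $dL$; when $\lambda<1$, it is at most zero. So (2) holds with the extra term $\sum_tI_t/\lambda$, whose mean is at most $cn/\lambda=d$. Taking expectations gives

$$6k\,\mathbf EH\le d(1+L).$$

In (1), use the matrix $A_{t+1}$ from before capping. Capping can only decrease $\|e_{t+1}\|_{A_{t+1}}$, so Lemma 1 and (4) remain valid.

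The error $\theta_t-\theta_t^*$ follows (1), with $\theta_t^*-\theta_{t+1}^*$ added after round $t$. By linearity, it is the sum of the solution of (1) and, for each $t$, a noiseless solution started at time $t+1$ from $\theta_t^*-\theta_{t+1}^*$. Regard $F$ as a seminorm on error sequences. By Lemma 1 and the cap, each added solution has $F\le\sqrt\lambda\,\|\theta_t^*-\theta_{t+1}^*\|$. Hence the actual error sequence satisfies

$$F\le1+\sqrt\lambda\,v+F(0,\eta).$$

Arguing as in (3) and using (4),

$$\beta\,\mathbf E\sum_tZ_t\le16k\left(4\kappa\,\mathbf EH+3+3\lambda v^2\right).$$

The claim follows from $k\le d$ and $\lambda/\beta=n/(dg)$. □

**Theorem 3.** *There is a polynomial-time algorithm with*

$$\mathbf ER_T=O\left(\ln^2(2T)\left[\sqrt{\kappa dT}+\kappa^{1/3}(dk)^{1/6}V^{1/3}T^{2/3}\right]\right).$$

*If $d\ge3$ and $T\ge d^2\max\{1,V\}$, then every algorithm has, on some instance,*

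$$\mathbf ER_T=\Omega\left(\sqrt{dT}+(dk)^{1/6}V^{1/3}T^{2/3}\right).$$

*Proof of the upper bound.* We restart every $n$ rounds, and combine the copies by elimination as in SupLinUCB. Keep $\rho=2^{-S}$ and $\rho_s=2^{1-s}$, but now set $c_s=2^{s-S-1}$. Copy $s$ has constant weight $\rho_s$, rate $c_s\rho_s=\rho$, and cap $c_sn/d$. In each round it runs on the set $\hat A_s$, where $\hat A_1=[K]$ and

$$\hat A_{s+1}=\Big\{a\in\hat A_s:\ \hat r_a^s\ge\max_{b\in\hat A_s}\hat r_b^s-\rho_s\Big\}.$$

Draw the owner with these new probabilities $c_s$. If $o_t=s\ge1$, accept and play the proposal of copy $s$. Otherwise play the first action of $\hat A_{S+1}$. The proof of Lemma 4 applies with the sets in place of the weights.

Call copy $s$ *wrong* in a round if its error on some action of $\hat A_s$ exceeds $\rho_s/2$. In that case $Z_t^s\ge\rho_s/4$. Let $\rho_t^*$ be $\rho_s$ for the first wrong copy, or zero if there is none. For every $y>0$,

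$$\rho_t^*\le y+4\sum_{s\le S:\,\rho_s>y}Z_t^s.$$

If no copy before $s$ is wrong, induction shows that $\hat A_s$ contains an optimal action and that all its gaps are at most $4\rho_s$. The sets are nested, so in every case the gaps in $\hat A_s$ are at most $4\rho_s+4\rho_t^*$. The conditional expected gap of the action played is thus at most $4(S+1)\rho+4\rho_t^*$.

By Lemma 7, a period with drift $v$ has expected regret

$$O\left(S\rho n+\frac{S\kappa d(1+L)}\rho+yn+\frac{knv^2}{dy}\right).$$

Take $S=\max\{1,\lceil\frac12\log_2(n/(\kappa d))\rceil\}$ and minimize over $y$, which appears only in the analysis. Using the trivial bound $n$ when $n\le\kappa d$, we obtain

$$O\left(\ln^2(2T)\sqrt{\kappa dn}+vn\sqrt{k/d}\right).$$

There are at most $2T/n$ periods, so the total is $O\big(\ln^2(2T)\,T\sqrt{\kappa d/n}+Vn\sqrt{k/d}\big)$. The bound follows on choosing

$$n=\min\left\{T,\left\lceil\big(T^2\kappa d^2/(kV^2)\big)^{1/3}\right\rceil\right\}.$$

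Rounding costs only a constant because $V\le2T$. □

*Proof of the lower bound.* Let $q=\min\{K,d-1\}$ and $m=\lfloor(d-1)/q\rfloor$. Set

$$n=\min\left\{\lfloor T/m\rfloor,\left\lceil(T/V)^{2/3}(q/m)^{1/3}\right\rceil\right\},\qquad\gamma=\tfrac18\sqrt{q/n}.$$

The assumption on $T$ gives $n\ge d\ge mq$.

Choose $m$ disjoint groups of $q$ coordinates from $\{1,\dots,d-1\}$. Use $\lfloor T/(mn)\rfloor$ epochs, each with one block of $n$ rounds per group. The features in a block are $(u_0+u_i)/2$, for $i$ in its group.

At the start of each epoch, independently select a uniform coordinate $b_j$ from each group $j$. During the epoch let

$$\theta_t^*=u_0/2+2\gamma\sum_ju_{b_j}.$$

Its squared norm is $1/4+mq/(16n)\le1$.

If $n=\lfloor T/m\rfloor$, there is one epoch and no drift. Otherwise each change has norm at most $2\gamma\sqrt{2m}\le\sqrt{mq/n}$, so the total drift is at most $T\sqrt{q/m}\,n^{-3/2}\le V$.

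The best action of a block is independent of all earlier observations, so Lemma 10 applies to each block. The blocks cover at least $T/2$ rounds. The expected regret is therefore at least

$$\frac{\gamma T}8=\frac T{64}\sqrt{\frac qn}=\Omega\left(\sqrt{mqT}+(mq^2)^{1/6}V^{1/3}T^{2/3}\right).$$

Some fixed selection of coordinates attains this average. Finally, $mq\ge d/3$ and $q\ge2k/3$. □

## 8 CONCLUSIONS

For horizons $T\ge d^3$, we have found the optimal high-probability regret of contextual bandits with linear payoffs, up to an absolute constant and jointly in $T$, $d$, $K$ and $\delta$. Confidence is paid for additively, at a rate set by $\min\{d,K\}$. The same estimator determines the cost of drift up to logarithmic factors.

Our constants are large, and we have not tested the algorithms experimentally. The drift result holds in expectation and uses knowledge of $V$. We do not know whether its rate can be attained when $V$ is unknown.

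## A TECHNICAL LEMMAS

The three lemmas below are standard. We give them in the forms used above.

**Lemma 8.** *Let $X_1,\dots,X_T\in[0,1]$ be adapted to $(\mathcal F_t)$, and let $m_t=\mathbf E[X_t\mid\mathcal F_{t-1}]$. For $\ell>0$, each of the inequalities*

$$\sum_tm_t\le2\sum_tX_t+2\ell,\qquad\sum_tX_t\le2\sum_tm_t+\ell$$

*holds with probability at least $1-e^{-\ell}$.*

*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Hence $\exp\sum_t(m_t/2-X_t)$ and $\exp\sum_t(X_t-2m_t)$ both have mean at most one. Apply Markov's inequality. □

**Lemma 9** (Convex concentration, due to Talagrand and Ledoux; see Boucheron et al. [2013], Theorem 6.10). *Let $X$ have independent coordinates in $[0,1]$. Let $f:[0,1]^n\to\mathbb R$ be convex and 1-Lipschitz in the Euclidean norm. Then for all $y>0$,*

$$\Pr\big(f(X)>\mathbf Ef(X)+y\big)\le e^{-y^2/2}.$$

**Lemma 10** (after Auer et al. [2002], Theorem 5.1). *Let $n\ge q\ge2$ and $\gamma=\frac18\sqrt{q/n}$. Among $q$ Bernoulli actions, let a uniformly chosen one have mean $1/4+\gamma$ and the rest have mean $1/4$. Then every algorithm has expected regret at least $\gamma n/4$ over $n$ rounds.*

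*Proof.* Let $n_b$ count the plays of $b$. Write $\mathbf E_b$ for expectation when $b$ is best, and $\mathbf E_0$ for expectation when all means are $1/4$. By the chain rule, (5) and Pinsker's inequality,

$$\mathbf E_bn_b\le\mathbf E_0n_b+n\sqrt{\tfrac83\gamma^2\,\mathbf E_0n_b}.$$

Averaging over $b$ and using concavity of the square root,

$$\frac1q\sum_b\mathbf E_bn_b\le\frac nq+\frac n{\sqrt{24}}\le\frac{3n}4.$$

Each play of an action other than the best one costs $\gamma$. □
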